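# SHARP GLOBAL ROBUSTNESS OF BAYES ACTIONS UNDER ARBITRARY PRIORS

Claude

*Autonomous unpublished manuscript*

A Bayesian analysis that is sensitive to the loss or to the prior is usually repaired by taking more observations. The speed of this repair is known for regular parametric posteriors. We determine it, in the worst case over all priors, for the normal location model with an arbitrary bounded parameter set in a Hilbert space. The model may be misspecified and the posterior need not converge. For every parameter set, we find up to universal constants the logarithm of the least probability that the analysis is $\delta$-robust after $n$ observations. For sets of finite Gaussian width we obtain an exact limit law. For noncompact sets no fixed sample size guarantees robustness. Nevertheless, robust sample sizes almost surely have frequency at least $\exp(-\chi^2/\delta^2)$, where $\chi$ is the measure of noncompactness of the set, and the worst expected waiting time is $\exp((1+o(1))\chi^2/\delta^2)$.

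## 1. Introduction

A global robustness analysis replaces the loss, or the prior, by a class and reports how much the answer varies over that class. If the variation is too large, one collects more data. Abraham and Cadre (2004) asked how many observations this takes. They considered the set of Bayes actions, the largest posterior regret and the range of the posterior expected loss, and obtained the rates $\sqrt n$ and $n$. They allow misspecification, but assume a finite-dimensional parameter, an asymptotically normal maximum likelihood estimate and a posterior that concentrates at the usual speed.

These assumptions can fail. A misspecified posterior may oscillate forever [Berk (1966)]. Contraction theorems for large models need prior mass near a best approximation of the truth [Kleijn and van der Vaart (2006)]. The merging theorem of Blackwell and Dubins (1962) needs data whose law is absolutely continuous with respect to the prior predictive law. Robustness, however, is a property of the current posterior and does not require convergence. One may therefore ask whether new observations always restore it, and how many are needed when nothing is assumed about the prior.

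We answer both questions for the normal location model on any bounded subset $\Theta$ of $\mathbb R^k$ or $\ell^2$. Let $d^n_{a,v}$ be the Bayes estimate of the linear functional $\langle v,\sigma\rangle$ under the Linex loss with asymmetry $a$, where $a=0$ means squared error. Put

$$(1.1)\qquad \rho_n^2=\sup_{|v|=1}\ \sup_{a\ne0}\ \frac{2\,|d^n_{a,v}-d^n_{0,v}|}{|a|}.$$

We call the analysis *$\delta$-robust* when $\rho_n\le\delta$. This index is the sub-Gaussian constant of the posterior. It bounds the three measures above, and the sensitivity to the prior, for all linear functionals at once. Let $p_n(\delta)$ be the infimum, over all priors, of the probability that $\rho_n\le\delta$. There are three main results.

- For $n\delta^2\ge1$, $-\log p_n(\delta)$ has the order of $\Psi_n/\delta^2+R^2/(n\delta^4)$, up to an additive constant. Here $R$ is the radius of $\Theta$ and $\Psi_n$ is an explicit Gaussian width functional (Theorem 4.1).
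- The worst-case distribution function of $\sqrt n\rho_n^2$ converges, at each $x>0$, to the common mass of the laws $N(\sigma/x,I)$, $\sigma\in\Theta$ (Theorem 5.1).
- One always has $\lim_np_n(\delta)\ge e^{-\chi^2/\delta^2}$, and the two sides are equivalent as $\delta\to0$. In particular, sampling until the analysis is robust always succeeds, after an expected time bounded in terms of $R$ and $\delta$ alone (Theorems 6.1 and 6.2).

The closest dimension-free results are the pinning lemma [Montanari (2008), Raghavendra and Tan (2012)] and its Gaussian version [Eldan (2020)]. They bound the posterior covariance on average, with the parameter drawn from the prior. Here the data are unrelated to the prior and the whole Laplace transform is controlled. The idea that a random field prevents ties between distant states goes back at least to Aizenman and Wehr (1990). Ota (2026) studies a zero-temperature relative of our problem, the near-maximizers of a Gaussian process with drift. Zadik (2026) relates Gaussian width to Bayes risk in the correctly specified case.

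Two classical tools are borrowed. The lower bounds on $p_n$ adapt the Alexandrov–Bakelman–Pucci estimate, in its sliding paraboloid form [Cabré (1997), Savin (2007)], to the log-Laplace transform of the posterior. The least favorable priors rely on the invariance of Poisson–Dirichlet weights, known from spin glass theory [Ruelle (1987), Bolthausen and Sznitman (1998)].

Section 2 gives two examples, both of which turn out to be extremal. Section 3 fixes the notation. Sections 4–6 contain the three results. Section 7 discusses nonnormal data and other models, and Section 8 contains the auxiliary results.

## 2. Examples

**2.1. *Two atoms.*** Take the model $N(\sigma,1)$. With a normal prior of precision $\lambda_0$ one has $\rho_n^2=1/(\lambda_0+n)$. Now let the prior be uniform on $\{-R,R\}$ and let the observations be $N(0,1)$, with sum $S_n$. The posterior log odds are $2RS_n$, so the posterior has no limit. The sharp inequality of Kearns and Saul (1998) for two-point laws gives $\rho_n^2=R\tanh(RS_n)/S_n$. With $\Phi$ the standard normal distribution function, it follows that

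$$Q(\sqrt n\rho_n^2\le x)\to2\Phi(-R/x).$$

Thus the Bayes actions merge at the rate $\sqrt n$, although none of them converges. By Theorem 5.1, no prior on $[-R,R]$ falls below this limit at any sample size.

**2.2. *Orthogonal atoms.*** Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$, and let $0<\alpha<1$. The weights

$$(2.1)\qquad u_j=\Gamma_j^{-1/\alpha}\Big/\sum_i\Gamma_i^{-1/\alpha}$$

have the Poisson–Dirichlet law $\mathrm{PD}(\alpha)$. Draw them once and use the prior $\sum_ju_j\delta_{Re_j}$, where $(e_j)$ is the basis of $\ell^2$. Let the data be pure noise.

Updating multiplies the weights by independent, identically distributed factors. By Lemma 8.4, the ranked posterior weights are again $\mathrm{PD}(\alpha)$. Hence the law of $\rho_n$, averaged over the draw of the prior, does not depend on $n$, and no fixed sample size helps.

Yet from time to time one atom dominates the others. Informally, $\rho_n\le\delta$ when the second weight is less than $e^{-R^2/\delta^2}$ times the first, which has probability $e^{-\alpha R^2/\delta^2}$. Section 6 shows that, as $\alpha\to1$, this is the worst possible behavior in a ball of radius $R$.

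## 3. Preliminaries and notation

**3.1. *The model.*** Let $H$ be $\mathbb R^k$ or $\ell^2$. Let $\Theta\subset H$ be closed and bounded, with at least two points, and let $R$ be the radius of the smallest ball containing it. We take the center of this ball as the origin.

Throughout, $Z,Z_1,Z_2,\ldots$ are independent vectors with independent $N(0,1)$ coordinates. In $\ell^2$, $\langle Z,\sigma\rangle$ is the sum of the almost surely convergent series. The observations are

$$X_i=\xi_i+Z_i,$$

where $\xi_1,\xi_2,\ldots$ is any fixed sequence in $H$. Their law is denoted by $Q$. The statistician uses the model $N(\sigma,I)$ and a prior $\pi$ on $\Theta$, so that

$$\pi_n(d\sigma)\propto\exp\big(\langle X_1+\cdots+X_n,\sigma\rangle-n|\sigma|^2/2\big)\,\pi(d\sigma).$$

For a probability $\mu$ on $\Theta$, write

$$\varphi(y)=\log\int e^{\langle y,\sigma\rangle}\mu(d\sigma),\qquad \mu_y(d\sigma)=e^{\langle y,\sigma\rangle-\varphi(y)}\mu(d\sigma),$$

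and let $m(y)$ be the mean of $\mu_y$. By Fubini's theorem, these are defined almost surely when $y$ is a multiple of $Z$. In all proofs we write $\beta=\sqrt n$ and $\varepsilon=\delta^2$. The letters $c$ and $C$ denote positive constants, which are universal unless otherwise stated.

**3.2. *The robustness index.*** Let $\nu$ be a probability on $\Theta$ with mean $m_\nu$. Fix a unit vector $v$ and put $t=\langle v,\sigma\rangle$. The Linex loss is $a^{-2}(e^{a(t-d)}-a(t-d)-1)$, and its Bayes action is $d_{a,v}=a^{-1}\log\int e^{at}d\nu$ [Zellner (1986)]. Therefore (1.1) says that $\rho_n=\rho(\pi_n)$, where $\rho(\nu)$ is the least $\rho\ge0$ such that

$$(3.1)\qquad \log\int e^{\langle h,\sigma-m_\nu\rangle}\nu(d\sigma)\le\rho^2|h|^2/2\qquad\text{for all }h\in H.$$

We have $\|\mathrm{Cov}(\nu)\|\le\rho(\nu)^2\le R^2$, where the norm is the operator norm and the second inequality is Hoeffding's lemma.

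For any other probability $\nu'$, the variational formula for the Kullback–Leibler divergence gives $\langle h,m_{\nu'}-m_\nu\rangle\le\mathrm{KL}(\nu'|\nu)+\rho(\nu)^2|h|^2/2$. Optimizing over $h$, we get

$$(3.2)\qquad |m_{\nu'}-m_\nu|^2\le2\rho(\nu)^2\,\mathrm{KL}(\nu'|\nu).$$

In particular, multiplying the prior by any function with values in $[1,K]$ moves the posterior mean by at most $\rho_n\sqrt{2\log K}$.

Given $X_1,\ldots,X_j$, the posterior $\pi_{j+n}$ has the law of $\mu_{\sqrt nZ}$ with

$$\mu(d\sigma)\propto\exp\big(\langle\xi_{j+1}+\cdots+\xi_{j+n},\sigma\rangle-n|\sigma|^2/2\big)\pi_j(d\sigma).$$

For $j=0$, every probability $\mu$ on $\Theta$ arises from some prior. Consequently

$$(3.3)\qquad p_n(\delta):=\inf_\pi Q(\rho_n\le\delta)=\inf_\mu P\big(\rho(\mu_{\sqrt nZ})\le\delta\big)$$

does not depend on $(\xi_i)$, and for every prior

$$(3.4)\qquad Q(\rho_{j+n}\le\delta\mid X_1,\ldots,X_j)\ge p_n(\delta).$$

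Thus $p_n(\delta)$ is nondecreasing in $n$. Its limit is denoted by $p_\infty(\delta)$.

**3.3. *The three usual measures.*** Fix $0<k_1<k_2$. Let $\mathcal F_v$ be the class of losses

$$l(\sigma,d)=\int_t^dg(\sigma,z)(z-t)\,dz,\qquad t=\langle v,\sigma\rangle,$$

with $g$ measurable and $k_1\le g\le k_2$. It contains the class of Abraham and Cadre [(2004), Section 2.1]. It also contains the weighted quadratic losses, which represent changes of prior.

Let $d_0=\langle v,m_\nu\rangle$. Consider the squared diameter of the set of Bayes actions, the largest regret of $d_0$, and the range of the expected loss of $d_0$, all over $\mathcal F_v$. Let $D(\nu)$ be the supremum over $|v|=1$ of any one of these three quantities. Put $M(\nu)=\sup_{|v|=1}\int|t-d_0|\,d\nu$. With constants depending only on $k_1$ and $k_2$,

$$(3.5)\qquad cM(\nu)^2\le D(\nu)\le C\|\mathrm{Cov}(\nu)\|\le C\rho(\nu)^2.$$

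To see this, let $s^2$ be the variance of $t$. Every loss in the class lies between $k_1(d-t)^2/2$ and $k_2(d-t)^2/2$. So the range equals $(k_2-k_1)s^2/2$, the regret is at most the range, and every Bayes action satisfies $k_1(s^2+(d-d_0)^2)\le k_2s^2$.

For the lower bound, take $g=k_2$ on $\{t>d_0\}$ and $g=k_1$ elsewhere. The Bayes action $d$ then exceeds $d_0$ by at least $(k_2-k_1)\int|t-d_0|\,d\nu/(2k_2)$, and the regret of $d_0$ is at least $k_1(d-d_0)^2/2$.

## 4. The rate of robustness

For a finite nonempty set $A\subset H$, let

$$r(A)=\sup_{\sigma\in\Theta}\min_{a\in A}|\sigma-a|,\qquad w(A)=E\max_{a\in A}\langle Z,a\rangle .$$

Define

$$\Psi_n=\inf_A\Big\{r(A)^2+\frac{w(A)}{\sqrt n}\Big\},\qquad \Lambda_n(\delta)=\frac{\Psi_n}{\delta^2}+\frac{R^2}{n\delta^4}.$$

**Theorem 4.1.** *There are universal constants $c,C>0$ such that, for every $\Theta$, $n$ and $\delta$ with $n\delta^2\ge1$,*

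$$e^{-3\Lambda_n(\delta)}\le p_n(\delta)\le Ce^{-c\Lambda_n(\delta)}.$$

Every $A$ satisfies $r(A)\ge R/4$ or has diameter at least $R/2$. Hence $\Psi_n\ge cR/\sqrt n$ when $nR^2\ge1$. For $\delta^2=x\Psi_n$ we then have $1/x\le\Lambda_n(\delta)\le1/x+C/x^2$. So $\rho_n^2=O_Q(\Psi_n)$ uniformly over all priors and all sequences $(\xi_i)$, and no smaller order is possible. The weaker measures of Section 3.3 have the same rate in expectation.

**Theorem 4.2.** *For every $\Theta$ and $n\ge1$, with constants depending only on $k_1$ and $k_2$,*

$$c\Psi_n\le\sup_\pi E\,D(\pi_n)\le C\Psi_n.$$

**Example 4.1.** Let $\Theta$ be a ball in $\mathbb R^k$. If $r(A)\le R/2$, the convex hull of $A$ contains the ball of radius $R/2$. It follows that $\Psi_n\asymp\min(R^2,R\sqrt{k/n})$. For small $\delta/R$, a sample size fixed in advance must therefore be of order $kR^2/\delta^4$.

**Example 4.2.** Suppose that the metric entropy of $\Theta$ at radius $r$ has order $r^{-1/s}$, as for a Sobolev ellipsoid of smoothness $s$. The bounds of Dudley and Sudakov give

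$$\Psi_n\asymp n^{-1/2}\quad(s>1/2),\qquad \Psi_n\asymp n^{-2s/(2s+1)}\quad(s<1/2).$$

For rough classes, every prior thus becomes robust at the minimax rate of estimation, whether or not it is consistent.

*Proof of Theorem 4.1.* The lower bound is Proposition 8.1 with $\eta=1$. For the upper bound, let $B\subset\Theta$ be the finite set of Lemma 8.6, and put

$$Y=\beta Z,\qquad\lambda_1=\frac{w(B)}{\beta\varepsilon},\qquad\lambda_2=\frac{R^2}{\beta^2\varepsilon^2}.$$

That lemma gives $\Lambda_n(\delta)\le C(1+\lambda_1+\lambda_2)$. It therefore suffices to prove that $p_n(\delta)\le Ce^{-c\lambda_2}$ always, and that $p_n(\delta)\le Ce^{-c\lambda_1}$ when $\lambda_2\le\lambda_1/4$.

*Step 1.* Let $\mu$ be uniform on two points of $\Theta$ at distance $\Delta\ge R/2$. The lighter atom of $\mu_Y$ has mass at least $e^{-\beta\Delta|N|}/2$, where $N$ is standard normal. Its distance from the mean is at least $\Delta/2$. By (3.2), $\rho(\mu_Y)\le\delta$ implies

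$$\Delta^2/4\le2\varepsilon(\log2+\beta\Delta|N|).$$

If $\Delta^2\ge16\varepsilon$, this forces $|N|\ge\Delta/(16\beta\varepsilon)$, an event of probability at most $e^{-c\lambda_2}$. Otherwise $\lambda_2\le R^2/\varepsilon\le64$. In both cases $p_n(\delta)\le Ce^{-c\lambda_2}$.

*Step 2.* Let $\mu=\sum_ju_j\delta_{\sigma_j}$, where $(u_j)$ is $\mathrm{PD}(1/2)$ and the $\sigma_j$ are uniform on $B$. The sequence $(u_j)$, the $\sigma_j$ and $Y$ are independent. Apply Lemma 8.4(i) conditionally on $Y$, with the factors $e^{\langle Y,\sigma_j\rangle}$. It shows that

$$(4.1)\qquad\mu_Y=\sum_j\tilde u_j\delta_{\tilde\sigma_j},$$

where, given $Y$, $(\tilde u_j)$ is $\mathrm{PD}(1/2)$ and the $\tilde\sigma_j$ are i.i.d. and independent of it. It also shows that

$$e^{\varphi(Y)}=\Big(\frac1{|B|}\sum_{b\in B}e^{\langle Y,b\rangle/2}\Big)^2\frac U{U'},$$

where $U$ and $U'$ both have the $\tfrac12$-stable law of $\sum_j\Gamma_j^{-2}$. Now $\langle Y,m(Y)\rangle-\varphi(Y)=\mathrm{KL}(\mu_Y|\mu)\ge0$, and $\log|B|\le\beta w(B)/8$. Hence

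$$(4.2)\qquad\langle Y,m(Y)\rangle\ge\max_{b\in B}\langle Y,b\rangle-\beta w(B)/4+\log(U/U').$$

*Step 3.* Assume $\lambda_2\le\lambda_1/4$. By Gaussian concentration, the maximum in (4.2) is below $3\beta w(B)/4$ with probability at most

$$\exp\big(-w(B)^2/(32R^2)\big)=\exp\big(-\lambda_1^2/(32\lambda_2)\big)\le e^{-\lambda_1/8}.$$

The moments $EU^{\pm1/4}$ are finite, so $E(U'/U)^{1/8}\le C$ by the Cauchy–Schwarz inequality. Also $\beta w(B)=\lambda_1\beta^2\varepsilon\ge\lambda_1$. Thus $\log(U/U')<-\beta w(B)/4$ has probability at most $Ce^{-\lambda_1/32}$. Outside these two events, $\langle Y,m(Y)\rangle\ge\beta w(B)/4$.

Let $\mathrm{Ent}$ denote Shannon entropy. Merging atoms does not increase it. Hence (4.1) and Lemma 8.4(iv) give $P(\mathrm{Ent}(\mu_Y)>\lambda_1/32)\le3e^{-\lambda_1/128}$. Finally, Lemma 8.2, applied conditionally on $\mu$, gives

$$P\Big(\rho(\mu_Y)\le\delta,\ \langle Y,m(Y)\rangle\ge\frac{\beta w(B)}4,\ \mathrm{Ent}(\mu_Y)\le\frac{\lambda_1}{32}\Big)\le e^{-\lambda_1/8+\lambda_2/8+\lambda_1/16}\le e^{-\lambda_1/32}.$$

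Adding the four bounds yields $P(\rho(\mu_Y)\le\delta)\le Ce^{-c\lambda_1}$. This is an average over $\mu$, so it bounds the infimum in (3.3). □

*Proof of Theorem 4.2.* The upper bound follows from (3.5) and (8.2). For the lower bound, note that $\nu\ge u(\delta_\sigma+\delta_{\sigma'})$ implies $M(\nu)\ge u|\sigma-\sigma'|$.

For the measure of Step 1, both atoms of $\mu_Y$ have mass at least $1/4$ when $\beta\Delta|N|\le\log3$. Hence $EM(\mu_Y)^2\ge c\min(R^2,R/\beta)$.

For the random measure of Step 2, (4.1) gives

$$EM(\mu_Y)^2\ge E\tilde u_2^2\;E|\tilde\sigma_1-\tilde\sigma_2|^2,\qquad E\operatorname{tr}\mathrm{Cov}(\mu_Y)\le\tfrac12E|\tilde\sigma_1-\tilde\sigma_2|^2 .$$

By (8.4) and (4.2), $\beta^2E\operatorname{tr}\mathrm{Cov}(\mu_Y)=E\langle Y,m(Y)\rangle\ge3\beta w(B)/4$. Thus $EM(\mu_Y)^2\ge cw(B)/\beta$.

Since $\Psi_n\le R^2$, Lemma 8.6 gives $\Psi_n\le C\{\min(R^2,R/\beta)+w(B)/\beta\}$. We conclude by (3.5). □

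## 5. The limit distribution

For $x>0$ and finite $B\subset\Theta$, put

$$F_B(x)=E\min_{b\in B}\exp\Big(-\frac{\langle Z,b\rangle}x-\frac{|b|^2}{2x^2}\Big),\qquad F(x)=\inf_BF_B(x).$$

By the symmetry of $Z$, $F(x)$ is the mass common to all the laws $N(\sigma/x,I)$, $\sigma\in\Theta$.

**Theorem 5.1.** *For every prior, every $n\ge1$ and every $x>0$,*

$$Q(\sqrt n\rho_n^2\le x)\ge F(x).$$

*Moreover, $\inf_\pi Q(\sqrt n\rho_n^2\le x)\to F(x)$ as $n\to\infty$.*

Let $w(\Theta)=\sup_Bw(B)$ be the Gaussian width of $\Theta$. If it is finite, Jensen's inequality gives $F(x)\ge\exp(-w(\Theta)/x-R^2/(2x^2))$, which tends to 1 as $x\to\infty$. If it is infinite, Gaussian concentration gives $F\equiv0$. So the rate $\sqrt n$ holds uniformly over priors exactly when the width is finite.

In that case, consider the Linex losses with $|a|\le a_0$. Their Bayes actions lie in an interval of length $a_0\rho_n^2$. The regret of the posterior mean is $(e^z-1-z)/a^2$, where $z=a(d^n_{a,v}-d^n_{0,v})\in[0,a^2\rho_n^2/2]$. The rate $\sqrt n$ for the actions and the rate $n$ for the regret therefore hold for this class with no assumption on the prior.

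For $\Theta=[-R,R]$ we have $F(x)=2\Phi(-R/x)$, the limit found in Section 2.1.

*Proof of Theorem 5.1.* Take $\varepsilon=x/\beta$. Suppose first that $H=\mathbb R^k$. Lemma 8.1 with $Y=\beta Z$ gives

$$P(\rho(\mu_Y)^2\le\varepsilon)\ge E\exp\Big(-\frac{\langle Z,\nabla\psi(Y)\rangle}x-\frac{|\nabla\psi(Y)|^2}{2x^2}\Big).$$

The exponent is a concave function of $\nabla\psi(Y)$, which lies in the convex hull of $\Theta$. It is thus at least its infimum over $\Theta$, and the right-hand side is at least $F(x)$.

In $\ell^2$, let $P_k$ be the projection on the first $k$ coordinates. The exponential attached to $P_kb$ is the conditional expectation, given $P_kZ$, of the one attached to $b$. Hence $F_{P_kB}\ge F_B$, and Lemma 8.3 completes the proof of the inequality.

For the converse, let $\mu$ be uniform on a finite set $B\subset\Theta$. Almost surely $\langle Z,\cdot\rangle$ has a unique maximizer $b$ on $B$. As $\beta\to\infty$, we have $m(\beta Z)\to b$ and $-\beta^{-1}\log\mu_{\beta Z}(\{b'\})\to\langle Z,b-b'\rangle$ for each $b'\in B$. Apply (3.2) with $\nu'=\delta_{b'}$. If $\beta\rho(\mu_{\beta Z})^2\le x$ for arbitrarily large $\beta$, then $Z$ belongs to

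$$E_b=\{z:\ 2x\langle z,b-b'\rangle\ge|b-b'|^2\text{ for all }b'\in B\}.$$

By Fatou's lemma, the upper limit of the probability is at most $\sum_bP(Z\in E_b)$. A translation gives

$$P(Z\in E_b)=E\Big[\exp\Big(-\frac{\langle Z,b\rangle}x-\frac{|b|^2}{2x^2}\Big);\ Z+\frac bx\in E_b\Big].$$

The last event says that $2x\langle Z,b\rangle+|b|^2\ge2x\langle Z,b'\rangle+|b'|^2$ for all $b'$. In other words, $b$ attains the minimum that defines $F_B$. Ties have probability zero, so the sum equals $F_B(x)$. Take the infimum over $B$. □

## 6. The number of additional observations

Let $\chi=\inf_Ar(A)$ be the Hausdorff measure of noncompactness of $\Theta$. It satisfies $\chi\le R$, with equality for a ball of $\ell^2$. When $\chi>0$, Theorem 4.1 shows that no sample size makes a small $\rho_n$ likely under all priors. The next result shows that robustness nevertheless recurs.

**Theorem 6.1.** (i) *For every prior, every sequence $(\xi_i)$ and every $\delta>0$, $Q$-almost surely,*

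$$\liminf_{N\to\infty}\frac1N\#\{n\le N:\rho_n\le\delta\}\ \ge\ p_\infty(\delta)\ \ge\ e^{-\chi^2/\delta^2}.$$

(ii) *As $\delta\to0$, $p_\infty(\delta)=(1+o(1))\,e^{-\chi^2/\delta^2}$.*

The index $\rho_n$ is a function of the data, so the statistician can stop at $\tau_\delta=\inf\{n\ge0:\rho_n\le\delta\}$.

**Theorem 6.2.** *For every prior and every sequence $(\xi_i)$,*

$$(6.1)\qquad E\tau_\delta\le5\lceil R^4/\delta^6\rceil\,e^{R^2/\delta^2}.$$

*If $\chi>0$, then for every sequence $(\xi_i)$,*

$$\lim_{\delta\to0}\delta^2\log\sup_\pi E\tau_\delta=\chi^2 .$$

The prior in (6.1) may be the posterior from an earlier sample. So (6.1) bounds the number of *new* observations needed, whatever the dimension and whatever has been observed.

The exponential order is not due to the strength of the index $\rho_n$. By (3.5) and the next proposition, it also holds for each of the three measures of Section 3.3.

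**Proposition 6.1.** *Let $\Theta$ be the ball of radius $R$ in $\ell^2$, let $\xi_i=0$ and let $\delta\le R$. There is a prior such that, with probability at least $1/2$, $M(\pi_n)\ge\delta/4$ for all $n<\lfloor e^{cR^2/\delta^2}/2\rfloor$.*

*Proof of Theorems 6.1 and 6.2.*

*Step 1: bounds valid for every prior.* In Proposition 8.1 let $n\to\infty$, then $\eta\to0$, and then optimize over $A$. This gives $p_\infty(\delta)\ge e^{-\chi^2/\delta^2}$.

Fix an integer $t\ge1$. By (3.4), the event $\{\rho_n\le\delta\}$ has probability at least $p_t(\delta)$ given the first $n-t$ observations. Apply the strong law for bounded martingale differences along each residue class modulo $t$. The lower frequency is then at least $p_t(\delta)$. Letting $t\to\infty$ proves Theorem 6.1(i).

Inequality (3.4) also gives $E\tau_\delta\le t/p_t(\delta)$. If $\delta\ge R$, then $\tau_\delta=0$. Otherwise take $A=\{0\}$, $\eta=\delta^2/R^2$ and $t=\lceil R^4/\delta^6\rceil$ in Proposition 8.1. We obtain $-\log p_t(\delta)\le R^2/\delta^2+3/2$, which proves (6.1).

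For fixed $A$ and $\eta$, the choice $t=\lceil\delta^{-4}\rceil$ gives $-\log p_t(\delta)\le(1+\eta/2)r(A)^2/\delta^2+O(1)$. So the upper limit in Theorem 6.2 is at most $\chi^2$.

*Step 2: a nearly orthogonal sequence.* Theorem 6.1(ii) follows from (i) when $\chi=0$, so assume $\chi>0$. Then $H=\ell^2$. Each $P_j\Theta$ is totally bounded, so there is $\sigma_j\in\Theta$ with $|\sigma_j-P_j\sigma_j|\ge\chi-1/j$.

Pass to a subsequence with a weak limit $\sigma_\infty$, and put $v_j=\sigma_j-\sigma_\infty$. Since $P_j\sigma_\infty\to\sigma_\infty$, we have $\liminf|v_j|\ge\chi$. After a further extraction,

$$v_j\to0\text{ weakly},\qquad|v_j|\to\chi'\ge\chi,\qquad\sup_{i>j}|\langle v_i,v_j\rangle|\to0 .$$

*Step 3: least favorable priors.* Let $\delta$ be small, and put $a=\chi^2/\delta^2-\delta$ and $\alpha=1-a^{-2}$. Let $(u_j)$ be $\mathrm{PD}(\alpha)$, independent of the data. Consider the random prior proportional to $\sum_{j\le J}u_j\delta_{\sigma_{s+j}}$. Its posterior weights are proportional to

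$$u_j\exp\Big(\Big\langle\sum_{i\le n}(\xi_i-\sigma_\infty),v_{s+j}\Big\rangle+\Big\langle\sum_{i\le n}Z_i,v_{s+j}\Big\rangle-\frac n2|v_{s+j}|^2\Big).$$

Fix $n$ and $J$, and let $s\to\infty$. The weights converge in law to weights proportional to $u_j\exp(\chi'\sqrt nN_j)$, $j\le J$, with independent standard normal $N_j$. As $J\to\infty$, these converge almost surely in $\ell^1$. By Lemma 8.4(i), the decreasing rearrangement of the limit is $\mathrm{PD}(\alpha)$.

For large $s$, the Gram matrix of $v_{s+1},\ldots,v_{s+J}$ is at least $a\delta^2I$, because $a\delta^2<\chi^2$. By Lemma 8.5, $\rho_n\le\delta$ then forces the two largest posterior weights into the closed set $K_a$. Two applications of the portmanteau theorem give, for every $n\ge0$,

$$(6.2)\qquad\limsup_{J\to\infty}\ \limsup_{s\to\infty}\ E\,Q(\rho_n\le\delta)\le\theta(a).$$

Here $E$ is the average over the prior, and $\theta(a)=(1+o(1))e^{-\chi^2/\delta^2}$ as $\delta\to0$.

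It follows that $p_n(\delta)\le\theta(a)$ for all $n$, which proves Theorem 6.1(ii). Next, sum (6.2) over $n<N=\lfloor1/(4\theta(a))\rfloor$. Some prior then satisfies $Q(\tau_\delta<N)\le1/2$, and hence $E\tau_\delta\ge N/2$. This completes the proof of Theorem 6.2. □

*Proof of Proposition 6.1.* Let $J=\lfloor R^2/\delta^2\rfloor$ and let $(e_{i,j})$ be orthonormal. Draw $J$ independent $\mathrm{PD}(1/2)$ sequences. Let the prior be the law of $\delta\sum_{i\le J}e_{i,L_i}$, where the indices $L_i$ are independent and have these sequences as their laws.

All atoms have the same norm, so the posterior is again a product. By Lemma 8.4(i), for each $n$ its ranked factors are independent and $\mathrm{PD}(1/2)$. If some factor has a weight in $[1/4,3/4]$, the corresponding vector $v=e_{i,j}$ shows that $M(\pi_n)\ge\delta/4$. Each factor has such a weight with a fixed positive probability. Hence $E\,Q(M(\pi_n)<\delta/4)\le e^{-cR^2/\delta^2}$. Sum over $n$ and choose a prior for which the sum is at most its average. □

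## 7. Discussion

We examine how much depends on normality. The exponent $R^2/\delta^2$ does not require normal errors, identically distributed data or a repeated design.

Consider responses $Y_1,\ldots,Y_n$ at arbitrary design points $x_i$. Take any prior on regression functions $f$ with $|f|\le R$, and a likelihood proportional to $\exp(\sum_iY_if(x_i)-b(f))$ with $b$ bounded below. Let $\rho_n$ be the index of the posterior law of $n^{-1/2}(f(x_i))_{i\le n}$.

**Theorem 7.1.** *Suppose that the $Y_i$ are independent with densities $e^{-g_i}$, where $g_i$ is twice continuously differentiable and $|g_i''|\le L$. Then*

$$Q(\rho_n\le\delta)\ge\exp\Big\{-\frac{R^2}{\delta^2}\Big(1+\frac{2L}{\delta^2\sqrt n}\Big)\Big\}.$$

*Proof.* Let $\mu$ be the law of $(f(x_i))_{i\le n}$ under the probability proportional to $e^{-b}\pi$. Apply Lemma 8.1 with radius $R\sqrt n$ and with $\varepsilon=n\delta^2$. Write $g(y)=\sum_ig_i(y_i)$. Jensen's inequality and Taylor's formula give

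$$-\log Q(\rho_n\le\delta)\le\frac1\varepsilon E\langle\nabla g(Y),\nabla\psi(Y)\rangle+\frac{LnR^2}{2\varepsilon^2}.$$

Integration by parts, first against a smooth cutoff, shows that $E(g_i')^2=Eg_i''\le L$ and $E(g_i')^4=3E[(g_i')^2g_i'']\le3L^2$. So the independent variables $W_i=g_i'(Y_i)^2-g_i''(Y_i)$ are centered, with standard deviation at most $3L$. Integrating by parts again, separately for $\varphi$ and for the bounded Lipschitz function $\psi-\varphi$, we get

$$E\langle\nabla g,\nabla\psi\rangle=E\operatorname{tr}\mathrm{Cov}(\mu_Y)+E\Big[(\psi-\varphi)(Y)\sum_iW_i\Big]\le nR^2+\frac{nR^2}{2\varepsilon}\,3L\sqrt n .$$

Substituting $\varepsilon=n\delta^2$ gives the result. □

For likelihoods that are not log-linear we can prove only a weaker statement. It combines the martingale argument of the pinning lemma with a change of measure.

**Proposition 7.1.** *Let the data be i.i.d. with law $Q_0$, and let the model have densities $0<h_\sigma\le K$ with respect to $Q_0$. Let $\tau$ be the first $n$ at which $\int fh_\sigma\,dQ_0$ has posterior variance at most $\delta^2$ for all $|f|\le1$. Then, for every prior, $E\tau\le2tK^t$, where $t=\lceil2K^2/\delta^4\rceil$.*

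*Proof.* Let $q_n$ be the predictive density, and let $\gamma_n(x,x')$ be the posterior covariance of $h_\sigma(x)$ and $h_\sigma(x')$. Under the prior predictive law, $(q_n)$ is a martingale in $L^2(Q_0)$ with $\|q_n\|_2^2\le K$. Its increment $\gamma_n(\cdot,X_{n+1})/q_n(X_{n+1})$ has conditional mean square norm at least $\|\gamma_n\|_2^2/K$. Hence $\sum_nE\|\gamma_n\|_2^2\le K^2$ under that law.

Each variance in the statement is at most $\|\gamma_n\|_2$. So $\{\tau<t\}$ has prior predictive probability at least $1/2$, and true probability at least $K^{-t}/2$. Restart the argument every $t$ observations. □

We do not know whether $\delta^{-4}$ can be replaced by $\delta^{-2}$ in this generality. Three further limitations should be noted. The least favorable priors of Section 4 depend on $n$, and a given regular prior may do much better. Boundedness of $\Theta$ cannot be dropped from the uniform bounds, as Theorem 4.1 shows when $R\to\infty$. Finally, a robust analysis need not be accurate: in both examples of Section 2, the Bayes actions agree near a point at distance $R$ from the truth.

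## 8. Auxiliary results

**8.1. *The contact set.*** In this subsection $\mu$ is a probability on the ball of radius $R$ in $\mathbb R^k$. The function $\varphi$ is smooth, convex and $R$-Lipschitz, with gradient $m(y)$ and Hessian $\mathrm{Cov}(\mu_y)$. By (3.1), the set $G=\{y:\rho(\mu_y)^2\le\varepsilon\}$ is the closed set of points $y$ such that

$$(8.1)\qquad\varphi(y+h)\le\varphi(y)+\langle m(y),h\rangle+\varepsilon|h|^2/2\qquad\text{for all }h.$$

We use the area formula: for a smooth map $T$ of $\mathbb R^k$ and a Borel function $f\ge0$,

$$\int_Gf\,|\det DT|\,dy=\int\sum_{y\in G:\,T(y)=x}f(y)\,dx.$$

**Lemma 8.1.** *Let $\psi(x)=\max_h\{\varphi(x+h)-\varepsilon|h|^2/2\}$. Then $\psi$ is convex and $\varphi\le\psi\le\varphi+R^2/(2\varepsilon)$. Its gradient, which exists almost everywhere, lies in the convex hull of the support of $\mu$. If $Y$ has a positive density $p$, then*

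$$P(Y\in G)\ge E\,\frac{p(Y+\nabla\psi(Y)/\varepsilon)}{p(Y)}.$$

*Proof.* The function $\psi$ is a supremum of convex functions. The bounds, and the existence of a maximizer $h$, follow from the Lipschitz property of $\varphi$.

Put $y=x+h$. The first order condition is $m(y)=\varepsilon h$, and the maximality of $h$ is then exactly (8.1). Thus $y\in G$ and $T(y)=x$, where $T(y)=y-m(y)/\varepsilon$.

The function $\varphi(\cdot+h)-\varepsilon|h|^2/2$ touches $\psi$ from below at $x$. So if $\psi$ is differentiable at $x$, then $\nabla\psi(x)=m(y)$ and $y=x+\nabla\psi(x)/\varepsilon$.

On $G$ we have $0\le\mathrm{Cov}(\mu_y)\le\varepsilon I$, and hence $0\le\det DT\le1$. The area formula gives

$$\int_Gp\,dy\ge\int_Gp\,\det DT\,dy\ge\int p\big(x+\nabla\psi(x)/\varepsilon\big)\,dx.\qquad\square$$

The estimate can be reversed when the posterior has small entropy.

**Lemma 8.2.** *Let $\mu$ have finite support and let $Y=\beta Z$. For all real $s$ and $x$,*

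$$P\big(Y\in G,\ \langle Y,m(Y)\rangle\ge s,\ \mathrm{Ent}(\mu_Y)\le x\big)\le\exp\Big(-\frac s{2\beta^2\varepsilon}+\frac{R^2}{8\beta^2\varepsilon^2}+2x\Big).$$

This also applies in $\ell^2$, since only the span of the support matters.

*Proof.* For $y,y'\in G$, adding the two instances of (8.1) gives $\langle m(y)-m(y'),y-y'\rangle\le\varepsilon|y-y'|^2$. Hence $T(y)=y-m(y)/(2\varepsilon)$ is injective on $G$. For $y\in G$, (3.2) gives

$$\operatorname{tr}\mathrm{Cov}(\mu_y)=\sum_b\mu_y(\{b\})\,|b-m(y)|^2\le2\varepsilon\,\mathrm{Ent}(\mu_y).$$

Since $1-z\ge e^{-2z}$ on $[0,1/2]$, we get $\det DT(y)\ge e^{-2\mathrm{Ent}(\mu_y)}$ on $G$. Let $p$ be the density of $Y$. By the area formula and injectivity,

$$1\ge\int_Gp(T(y))\det DT(y)\,dy\ge E\Big[\exp\Big(\frac{\langle Y,m(Y)\rangle}{2\beta^2\varepsilon}-\frac{R^2}{8\beta^2\varepsilon^2}-2\,\mathrm{Ent}(\mu_Y)\Big);\,Y\in G\Big].$$

Markov's inequality finishes the proof. □

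**8.2. *Gaussian tilts.*** The first lemma reduces $\ell^2$ to finite dimension.

**Lemma 8.3.** *Let $\mu$ have bounded support in $\ell^2$, and let $\mu^k$ be its image under $P_k$. Then*

$$P(\rho(\mu_{\beta Z})\le\delta)\ge\liminf_kP(\rho(\mu^k_{\beta Z})\le\delta),\qquad E\operatorname{tr}\mathrm{Cov}(\mu^k_{\beta Z})\to E\operatorname{tr}\mathrm{Cov}(\mu_{\beta Z}).$$

*Proof.* Let $\nu_k\propto e^{\beta\langle Z,P_k\sigma\rangle}\mu$. Its image under $P_k$ is $\mu^k_{\beta Z}$. We have

$$E\int|e^{\beta\langle Z,P_k\sigma\rangle}-e^{\beta\langle Z,\sigma\rangle}|\,d\mu\to0.$$

So $\nu_k\to\mu_{\beta Z}$ in total variation, in probability, and almost surely along a subsequence. The second claim follows by bounded convergence.

Suppose that $\rho(\mu^k_{\beta Z})\le\delta$ infinitely often along the subsequence. Then (3.1) with $\rho=\delta$ passes to the limit for finitely supported $h$, and extends to all $h$ by continuity. Fatou's lemma gives the first claim. □

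**Proposition 8.1.** *For every probability $\mu$ on $\Theta$, every finite $A$ and every $\eta>0$,*

$$(8.2)\qquad E\operatorname{tr}\mathrm{Cov}(\mu_{\beta Z})\le V:=r(A)^2+2w(A)/\beta,$$

$$(8.3)\qquad-\log P(\rho(\mu_{\beta Z})^2\le\varepsilon)\le\Big(1+\frac\eta2\Big)\frac V\varepsilon+\Big(1+\frac1\eta\Big)\frac{R^2}{2\beta^2\varepsilon^2}.$$

*Proof.* Projecting $\Theta$ and $A$ increases neither $r(A)$ nor $w(A)$. By Lemma 8.3 we may therefore assume $H=\mathbb R^k$. For a bounded measurable $f:\Theta\to\mathbb R^k$ and $b>0$, Gaussian integration by parts gives

$$(8.4)\qquad E\Big\langle Z,\int f\,d\mu_{bZ}\Big\rangle=b\,E\int\langle f(\sigma),\sigma-m(bZ)\rangle\,\mu_{bZ}(d\sigma).$$

Put $V(b)=E\operatorname{tr}\mathrm{Cov}(\mu_{bZ})$. Taking $f(\sigma)=\sigma$, we get

$$\frac d{db}E\varphi(bZ)=E\langle Z,m(bZ)\rangle=bV(b).$$

Now write $\sigma=a(\sigma)+f(\sigma)$, with $a(\sigma)\in A$ and $|f|\le r(A)$. By (8.4) and the Cauchy–Schwarz inequality,

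$$bV(b)\le w(A)+b\,r(A)\sqrt{V(b)}\le w(A)+b\big(r(A)^2+V(b)\big)/2 .$$

Hence $V(b)\le V$ for all $b\ge\beta$, which proves (8.2).

Let $Y=\beta Z$. Lemma 8.1 and Jensen's inequality give

$$-\log P(Y\in G)\le\frac{E\langle Y,\nabla\psi(Y)\rangle}{\beta^2\varepsilon}+\frac{R^2}{2\beta^2\varepsilon^2}.$$

By the convexity of $\psi$ and its comparison with $\varphi$,

$$\eta\langle Y,\nabla\psi(Y)\rangle\le\psi((1+\eta)Y)-\psi(Y)\le\varphi((1+\eta)Y)-\varphi(Y)+\frac{R^2}{2\varepsilon}.$$

Finally,

$$E[\varphi((1+\eta)Y)-\varphi(Y)]=\int_\beta^{(1+\eta)\beta}bV(b)\,db\le\beta^2\eta(1+\eta/2)V.$$

These three inequalities give (8.3). □

**8.3. *Poisson–Dirichlet weights.*** We use the notation of (2.1). Part (i) below is the invariance property credited in the Introduction.

**Lemma 8.4.** (i) *Let $(a_j,\sigma_j)$ be i.i.d. and independent of $(\Gamma_j)$, with $a_j>0$ and $\kappa=Ea_1^\alpha<\infty$. Rank the pairs $(\kappa^{-1/\alpha}a_j\Gamma_j^{-1/\alpha},\sigma_j)$ by their first coordinate. They then have the law of $(\Gamma_j^{-1/\alpha},\tilde\sigma_j)$, where the $\tilde\sigma_j$ are i.i.d., independent of $(\Gamma_j)$, with law $\kappa^{-1}E[a_1^\alpha;\sigma_1\in\cdot\,]$.*

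(ii) *$P(u_2/u_1\le z)=z^\alpha$ for $0\le z\le1$.*

(iii) *$Eu_1^{-3}\le C(1-\alpha)^{-3}$.*

(iv) *If $\alpha=1/2$, then $Ee^{\mathrm{Ent}(u)/4}\le3$.*

*Proof.* The points $\Gamma_j^{-1/\alpha}$ form a Poisson process with intensity $\alpha z^{-\alpha-1}dz$. Multiplication by $a$ multiplies this intensity by $a^\alpha$. So (i) follows from the marking and mapping theorems. Part (ii) holds because $\Gamma_1/\Gamma_2$ is uniform.

For (iii), write $u_1^{-1}=1+\sum_{j\ge2}(\Gamma_1/\Gamma_j)^{1/\alpha}$. Given $\Gamma_1$, the $i$th cumulant of the sum is

$$\int_{\Gamma_1}^\infty(\Gamma_1/z)^{i/\alpha}dz=\frac{\alpha\Gamma_1}{i-\alpha}\le\frac{\Gamma_1}{1-\alpha}.$$

This bounds the third moment, since $\Gamma_1$ is exponential.

For (iv), Jensen's inequality gives $e^{\mathrm{Ent}(u)/4}\le\sum_ju_j^{3/4}\le\sum_j(\Gamma_1/\Gamma_j)^{3/2}$. The last sum has mean $1+2E\Gamma_1=3$. □

**Lemma 8.5.** *For all large $a$ there is a closed set $K_a\subset[0,1]^2$ with the following properties.*

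(i) *Let $\nu$ have weights $z_1\ge z_2\ge\cdots$ at points $\sigma_\infty+v_j$, where $|\sum c_jv_j|^2\ge a\delta^2\sum c_j^2$ for all summable $(c_j)$. If $\rho(\nu)\le\delta$, then $(z_1,z_2)\in K_a$.*

(ii) *Under $\mathrm{PD}(1-a^{-2})$, $P((u_1,u_2)\in K_a)\le\theta(a)$, where $\theta(a)=(1+o(1))e^{-a}$ as $a\to\infty$.*

*Proof.* Apply (3.2) with three choices of $\nu'$: the first atom, $\nu$ conditioned on the other atoms, and the second atom. Since $1-z_2\ge z_1$, we obtain

$$z_1\le e^{-a(1-z_1)^2/2},\qquad1-z_1\le e^{-az_1^2/2},\qquad z_2\le e^{-az_1^2}.$$

Put $b=e^{-a/8}$. If $z_1\le1/2$, the first inequality gives $z_1\le b$, and then $z_1\le e^{-a/2+ab}$. If $z_1>1/2$, the second gives $z_1\ge1-b$, and the third gives $z_2\le e^{-a+2ab}$. So (i) holds with

$$K_a=\{z_1\le e^{-a/2+ab}\}\cup\{(1-b)z_2\le e^{-a+2ab}z_1\}.$$

Let $\alpha=1-a^{-2}$. By Lemma 8.4(iii) and Markov's inequality, the first set has probability $O(a^6e^{-3a/2})$. By Lemma 8.4(ii), the second has probability $(e^{-a+2ab}/(1-b))^\alpha=(1+o(1))e^{-a}$. □

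**8.4. *A finite subset of $\Theta$.*** We use Sudakov's inequality [Ledoux and Talagrand (1991), Theorem 3.18]. If the points of a finite set $B$ have mutual distances greater than $r$, then $w(B)\ge c_0r\sqrt{\log|B|}$, where $c_0>0$ is universal.

**Lemma 8.6.** *There is a finite nonempty $B\subset\Theta$ such that*

$$\log|B|\le\beta w(B)/8\qquad\text{and}\qquad\Psi_n\le C(R+w(B))/\beta.$$

*Proof.* Let $N(r)$ be the largest number of points of $\Theta$ with mutual distances greater than $r$. Put $\kappa=c_0/16$ and

$$r_*=\inf\{r>0:\log N(r)\le\kappa^2\beta^2r^2\},$$

so that $0<r_*\le2R$. By Sudakov's inequality, any $r$-separated set $B$ with $\log|B|\le4\kappa^2\beta^2r^2$ has the first property.

Let $B_1$ be a maximal $2r_*$-separated set. It has the first property, and

$$\Psi_n\le4r_*^2+w(B_1)/\beta .$$

If $\kappa\beta r_*<2$, then $r_*^2\le4R/(\kappa\beta)$, and we take $B=B_1$.

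Otherwise put $r=r_*/2$. By the definition of $r_*$, there is an $r$-separated set $B_2$ with exactly $\lceil\exp(\kappa^2\beta^2r^2)\rceil$ points. Since $\kappa\beta r\ge1$, it has the first property. Sudakov's inequality gives $w(B_2)/\beta\ge c_0\kappa r_*^2/4$. Take for $B$ whichever of $B_1$ and $B_2$ has the larger width. □
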